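\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Global Optima for Wyner Multi-View Learning from Linearly Many Probability Queries When the Shared Information Is Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give global guarantees for the two forms of Wyner multi-view learning introduced by Huang and El Gamal, for $V$ discrete views whose joint distribution can be sampled and queried. For the \emph{variational form}, suppose that the Wyner common information $C$ is at most $c$. Our first solver returns a latent class model that is within total variation $\eps$ of the source and has mutual information at most $C+\eps$. It makes $m\exp(\mathrm{poly}(c/\eps))$ queries, where $m$ is the sum of the alphabet sizes, and needs no separation or identifiability condition. For the \emph{representation form}, suppose that the positive part of the information density across each penalized bipartition has second moment at most $c^2$. Using marginal probabilities and conditional samples, our second solver minimizes the Lagrangian over all encoders to additive error $\eps$, for any multipliers of total weight $\Gamma$. Its number of queries depends only on $c$, $\Gamma$ and $\eps$, although triply exponentially, and its running time is linear in $V$. For bounded $c$ and $\Gamma$, this answers in the query model the scaling question that was left open for this form. We also show that, for binary views, the dependence of the first solver's query count on $V$ is optimal up to a logarithmic factor.
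\end{abstract}

\section{Introduction}
Unsupervised multi-view learning looks for a small representation that accounts for the dependence among several observations of one object. Wyner's common information~\cite{wyner} makes this precise: among all variables that make the views conditionally independent, choose the one that carries the least information about them. The resulting problem is non-convex, and an encoder for $V$ views is a table of size exponential in $V$.

Huang and El Gamal~\cite{hg23} proposed two relaxations. The \textit{Variational} form optimizes over latent class models, which have linearly many parameters per class. The \textit{Representation} form optimizes over encoders and penalizes the residual dependence across bipartitions of the views. They left open whether its complexity can grow linearly in $V$. Their solvers, and the later ones in~\cite{hg24}, have local guarantees only, and the updates in~\cite{hg24} for a known source sum over the joint alphabet. The earlier gradient method of~\cite{sula} is heuristic. Bruno and Vaccaro~\cite{bv} showed that computing the common information is NP-hard already for two views, and asked for approximation algorithms with explicit guarantees.

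Algorithms for neighboring problems do not minimize the common information. From samples, a mixture of $k$ binary product distributions can be learned in time $(V/\eps)^{O(k^3)}$~\cite{fos} or $O_k((V/\eps)^{O(k^2)})$~\cite{cm}, and faster under separation~\cite{gjmrs}. With conditional queries, low-rank distributions can be learned in polynomial time~\cite{lm}, but the output is not a latent class model. Global optimization over a single product has been studied for explicit Ising models and Markov random fields~\cite{jkm,jkr}, and for quantum states in time $V^{\mathrm{poly}(1/\eps)}$~\cite{closest}.

We show that both forms admit global guarantees in which the exponential cost falls on the \emph{amount of shared information}, not on the number of views. To our knowledge, these are the first such guarantees. For the Variational form (Theorem~\ref{thm:var}), we prove that a single sample from an unknown product distribution gives a descent direction towards it, with a second moment that does not grow with $V$. For the Representation form (Theorem~\ref{thm:rep}), we construct a statistic of the views, with a number of values independent of $V$, through which a near-optimal encoder factors. The guarantees are approximate, and the constants are too large for practical use.

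Several tools are borrowed. Convexity in the mixing measure goes back to Witsenhausen~\cite{wits}. We add one component at a time as in~\cite{libarron}, guided by online gradient ascent~\cite{zink}. Guessing samples from an unknown optimum is the exhaustive sampling idea of~\cite{akk}. Imitating a distribution by multiplicative updates follows~\cite{ttv}, and random restrictions are standard~\cite{odonnell}. The second solver adapts regularity and conditioning arguments~\cite{fk,tao,rt}, and uses soft covering~\cite{cuff} and the Poisson functional representation~\cite{lielgamal}.

\paragraph*{Notation}
The views $X=(X_1,\dots,X_V)$ have law $P$ on the finite set $\cX=\prod_i\cX_i$, and $m:=\sum_i|\cX_i|$. For $S\subset[V]$, the point $(x_S,y_{S^c})$ agrees with $x$ on $S$ and with $y$ elsewhere. Logarithms are natural, $D$ is the Kullback--Leibler divergence, $\TV$ is total variation, and $h_2(t)\le2\sqrt t$ is the binary entropy. The common information $C$ is the minimum of $I(X;Z)$ over finite-valued $Z$ that make the views conditionally independent. Throughout, $c\ge1$ and $0<\eps\le1$ are given to the solver.

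\paragraph*{Access to the source}
Since the table $P$ is too large to read, we use the following oracles.
\begin{itemize}
\item \emph{Evaluation access}: a query draws a sample from $P$, or returns $P(x)$ for a chosen $x$.
\item \emph{Autoregressive access}: in addition, a query may return the $V$ conditional laws $P(X_i=\cdot\,|x_{<i})$ for a chosen $x$.
\item \emph{Marginal access}: a query returns $P(x_S)$, or draws a sample from $P(\cdot|x_S)$, for chosen $S$ and $x_S$.
\end{itemize}
Time counts queries and operations on real numbers, including $\exp$, $\log$ and random draws.

\section{The Variational Form}
A model $\theta$ consists of finitely many weights $w_z$ and product distributions $q_z$ on $\cX$. Let $P_\theta:=\sum_zw_zq_z$, and define
\begin{align*}
I_\theta&:=\textstyle\sum_zw_zD(q_z\|P_\theta),\\
\bar I_\theta&:=\textstyle\sum_zw_zD(q_z\|P)=I_\theta+D(P_\theta\|P).
\end{align*}
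Here $I_\theta$ is the mutual information between the views and the class under the model, and $\bar I_\theta$ is the surrogate of~\cite[Lemma~1]{hg23}. The Lagrangian of~\cite{hg23} is $\bar I_\theta+\beta D(P\|P_\theta)$.

We allow any mismatch penalty
\[
d_\psi(\theta):=\E_P\,\psi\big(P_\theta(X)/P(X)\big),
\]
where $\psi$ is convex, non-increasing and $\Lambda$-Lipschitz on $[0,\infty)$, with $\Lambda\ge1$. Minimizing $\psi(s)+as$ over an interval counts as one operation; it has a closed form for both penalties used below. Set $\kappa:=2c\Lambda/\eps$ and
\begin{equation}\label{eq:param}
\begin{gathered}
\delta:=\frac{\eps}{12},\quad L:=\frac{\Lambda(c+\Lambda+2)}{\delta},\quad M:=e^L,\\
N:=\big\lceil(\Lambda M/\delta)^2\big\rceil,\quad B:=2\log(N/\delta),\\
\sigma:=\frac{\delta^2}{2cB^2},\quad \eta:=\frac{\delta\sigma}{16cB^2},\quad T:=\Big\lceil\frac{c}{\eta\delta}\Big\rceil.
\end{gathered}
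\end{equation}
None of these depends on $V$. We have $B/2\ge L\ge c+\Lambda+2$, and $B,T\le\kappa^{O(1)}$.

Fix a competitor $\theta^*=(w_z^*,q_z^*)_z$ with $\bar I_{\theta^*}\le c$, which the solver does not know. Write $P^*:=P_{\theta^*}$ and let $W\sim w^*$. We build the solver in four steps.

The first step is the initialization. Given a point $y$ with $P(y)>0$, called an \emph{anchor}, define a product distribution $q^0$ by one of the rules
\begin{subequations}\label{eq:init}
\begin{align}
q_i^0&:=P(X_i=\cdot\,|y_{<i}),\label{eq:initA}\\
q_i^0&:=P(X_i=\cdot\,|y_{[V]\setminus i}).\label{eq:initE}
\end{align}
\end{subequations}
Rule \eqref{eq:initA} costs one autoregressive query. Rule \eqref{eq:initE} costs $m$ evaluations.

\begin{lemma}\label{lem:init}
Let $y\sim q_W^*$. Then $\E D(q_W^*\|q^0)\le c$ under \eqref{eq:initA}. If $P^*=P$, the same holds under \eqref{eq:initE}.
\end{lemma}
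\begin{IEEEproof}
See Appendix~\ref{app:init}.
\end{IEEEproof}

The second step is an update that stays among product distributions. Given a product $q$, a test function $f:\cX\to[-B,B]$ and an anchor $y$, compute $q'=\mathrm{Update}(q,f,y)$ as follows.
\begin{enumerate}
\item Draw $\tau$ uniformly from $[0,1]$. If $\tau>1-\sigma$, return $q$. Otherwise put each view in $S$ independently with probability $\tau$, and let $\tilde f(x):=f(y_S,x_{S^c})$.
\item Draw $m$ shared points from $q$. For each view $i$ and symbol $a\in\cX_i$, draw one more point from $q$ and overwrite its $i$th entry with $a$. Let $u_i(a)$ be the average of $\tilde f$ over this point and the shared points whose $i$th entry is $a$.
\item With $g_i:=u_i-\E_{q_i}u_i$, return the product with marginals
\begin{equation}\label{eq:update}
q_i'(a):=q_i(a)\Big(1-\frac{\eta}{1-\tau}\,g_i(a)\Big).
\end{equation}
\end{enumerate}
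An update evaluates $f$ at most $2m$ times.

\begin{lemma}\label{lem:step}
Let $p$ be a product distribution with $\Delta:=D(p\|q)<\infty$, and let $y\sim p$. Then
\begin{multline*}
\E D(p\|q')\le\Delta-\eta\,(\E_qf-\E_pf)\\
+\eta B\sqrt{2\sigma\Delta}+\frac{8\eta^2B^2}{\sigma}(1+\Delta).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

Thus any bounded test that separates $q$ from $p$, however non-linear, gives progress at a rate that does not involve $V$.

The third step searches for one class. Let $\ell_q$ be $\log(q/P)$ clipped to $[-B/2,B/2]$, with $\ell_q:=B/2$ where $P=0$, and let $\hat D(q):=\E_q\ell_q$. For a reward $\phi:\cX\to[0,\Lambda]$, define
\[
\Psi(q):=\hat D(q)-\E_q\phi .
\]
A \emph{run} draws anchors $y^0,\dots,y^T$ independently from $P$, obtains $q^0$ from $y^0$ by \eqref{eq:init}, and iterates
\[
q^{t+1}:=\mathrm{Update}\big(q^t,\ \ell_{q^t}-\phi,\ y^{t+1}\big).
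\]
Let $\pi_0:=\exp(-2B(T+2)c/\delta)$. The routine $\mathrm{Search}(\phi)$ makes $\lceil\log(200N)/\pi_0\rceil$ runs, estimates $\Psi$ within $\delta$ for every iterate by sampling from it, and returns the iterate with the lowest estimate.

\begin{lemma}\label{lem:search}
Use \eqref{eq:initA}, or use \eqref{eq:initE} if $P^*=P$. With probability at least $1-1/(100N)$, the output $q$ of $\mathrm{Search}(\phi)$ satisfies
\[
\Psi(q)\le\bar I_{\theta^*}-\E_{P^*}\phi+7\delta .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:search}.
\end{IEEEproof}

The fourth step assembles the model. Starting from $\phi_1:=0$, \textit{Solver VAR} computes, for $n=1,\dots,N$,
\begin{equation}\label{eq:outer}
\begin{aligned}
q_n&:=\mathrm{Search}(\phi_n),\qquad r_n:=\min\{q_n/P,\,M\},\\
s_n(x)&\in\arg\min_{0\le s\le M}\ \psi(s)+\phi_n(x)s,\\
\phi_{n+1}&:=\mathrm{clip}_{[0,\Lambda]}\Big(\phi_n+\frac{\Lambda}{M\sqrt N}(s_n-r_n)\Big).
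\end{aligned}
\end{equation}
These formulas apply on the support of $P$, and $\phi_n:=0$ elsewhere. The output $\theta$ is the uniform mixture of $q_1,\dots,q_N$. The rewards are never tabulated: $\phi_n(x)$ is computed when needed from $P(x)$ and $q_1(x),\dots,q_{n-1}(x)$.

\begin{theorem}\label{thm:var}
Let $P$ be any source with autoregressive access, and let $\theta^*$ be any model, with any number of classes, such that $\bar I_{\theta^*}\le c$. With probability at least $0.99$, Solver VAR returns a model $\theta$ with
\[
I_\theta+d_\psi(\theta)\le\bar I_{\theta^*}+d_\psi(\theta^*)+\eps .
\]
The model has $\exp(\kappa^{O(1)})$ classes. The solver makes $m\exp(\kappa^{O(1)})$ queries and takes time $mV\exp(\kappa^{O(1)})$. If $P_{\theta^*}=P$, evaluation access suffices.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:var}.
\end{IEEEproof}

\begin{corollary}\label{cor:wyner}
If $C\le c$, then evaluation access suffices to find, with probability at least $0.99$, a model with
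\[
I_\theta\le C+\eps,\qquad \TV(P,P_\theta)\le\eps .
\]
This takes $m\exp((2c/\eps)^{O(1)})$ queries and time $mV\exp((2c/\eps)^{O(1)})$.
\end{corollary}
\begin{IEEEproof}
Take $\psi(r)=\Lambda(1-r)_+$ with $\Lambda=2c/\eps$, so that $d_\psi(\theta)=\Lambda\,\TV(P,P_\theta)$. Let $\theta^*$ attain $C$. Theorem~\ref{thm:var} gives $I_\theta+\Lambda\,\TV(P,P_\theta)\le C+\eps\le2c$.
\end{IEEEproof}

Theorem~\ref{thm:var} also applies when the source is not fitted exactly, or not known exactly.
\begin{enumerate}
\item For $0<\zeta<1$, take $\psi(r)=-\beta\log(\zeta+(1-\zeta)r)$ and $\Lambda=\max\{1,\beta/\zeta\}$. By convexity, $d_\psi(\theta^*)\le\beta D(P\|P^*)$. Hence, if some model gives the Lagrangian of~\cite{hg23} a value $v\le c$, the output satisfies
\[
I_\theta+\beta D\big(P\,\|\,\zeta P+(1-\zeta)P_\theta\big)\le v+\eps .
\]
The left side has $I_\theta$ and a smoothed divergence. We do not bound the unsmoothed Lagrangian of the output.
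\item Suppose $C\le c$, and that we only have autoregressive access to an estimate $\hat P$ with $D(P\|\hat P)\le\eps^4/(8c^2)$. Relative to $\hat P$, a Wyner-optimal model of $P$ has surrogate $C+D(P\|\hat P)\le2c$. Run the solver on $\hat P$ with budget $2c$ and $\psi(r)=(4c/\eps)(1-r)_+$. Pinsker's inequality then gives $I_\theta\le C+3\eps$ and $\TV(P,P_\theta)\le2\eps$. So Wyner learning reduces to autoregressive density estimation at an accuracy independent of $V$.
\end{enumerate}

\section{The Representation Form}
Let $\gamma_S\ge0$ be multipliers on the bipartitions, with $\Gamma:=\sum_S\gamma_S>0$. The solver is given $\Gamma$ and can draw $S$ from $\nu(S):=\gamma_S/\Gamma$ in time $O(V)$. The Lagrangian of an encoder $P(Z|X)$ is
\[
\cL(Z):=I(X;Z)+\sum_S\gamma_S\,I(X_S;X_{S^c}|Z).
\]
Let $\cL^*$ be its infimum over all encoders with finitely many outputs. As in~\cite[Lemma~2]{hg23}, $\cL(Z)$ differs by a constant from
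\begin{multline}\label{eq:ent}
(1-\Gamma)H(Z)-(1+\Gamma)H(Z|X)\\
+\Gamma\,\E_{S\sim\nu}\big[H(Z|X_S)+H(Z|X_{S^c})\big].
\end{multline}
In this section, $\kappa:=2c(1+\Gamma)/\eps$ and $\rho_S(x):=P(x)/(P(x_S)P(x_{S^c}))$, with $0/0:=0$.

\begin{assumption}\label{ass}
For every $S$ with $\gamma_S>0$,
\begin{equation}\label{eq:ass}
\E_P\big[(\log\rho_S(X))_+^2\big]\le c^2 .
\end{equation}
\end{assumption}

This implies $I(X_S;X_{S^c})\le c$. If $P$ is a mixture of $k$ product distributions, then \eqref{eq:ass} holds for every $S$ with $c=\log k+2$. Indeed, the matrix $P(x)/\sqrt{P(x_S)P(x_{S^c})}$ has rank at most $k$ and singular values at most one, so $\E_P\rho_S\le k$. Therefore $\Pr[\log\rho_S>a]\le ke^{-a}$, and integrating gives the claim.

We first convert an approximate model into an encoder for the exact source.

\begin{lemma}\label{lem:glue}
Let $(X',Z')$ have law $P'$, and let $t$ be the total variation between the law of $X'$ and $P$. Define an encoder by
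\begin{equation}\label{eq:glue}
P(z|x):=\frac{P'(x,z)}{\max\{P(x),P'(x)\}},
\end{equation}
with the remaining probability assigned to a new symbol $\perp$. Then $I(X;Z)\le I(X';Z')+2\sqrt t$. For each $S$ satisfying \eqref{eq:ass},
\[
I(X_S;X_{S^c}|Z)\le I(X'_S;X'_{S^c}|Z')+(c+4)\sqrt t .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:glue}.
\end{IEEEproof}

For a source generated by a hidden label, this meets all $2^{V-1}-1$ bipartition constraints at once.

\begin{corollary}\label{cor:enc}
Let $P$ be a mixture of at most $k$ product distributions, with $k$ known and $c=\log k+2$. With evaluation access and bounds of the same form as in Corollary~\ref{cor:wyner}, one finds with probability at least $0.99$ an encoder with
\[
I(X;Z)\le C+\eps,\qquad \max_SI(X_S;X_{S^c}|Z)\le\eps .
\]
The encoder uses one evaluation of $P$ per input.
\end{corollary}
\begin{IEEEproof}
Apply Corollary~\ref{cor:wyner} with accuracy $(\eps/(c+4))^2$, and then Lemma~\ref{lem:glue}.
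\end{IEEEproof}

For general multipliers, the optimal classes need not be close to product distributions, so a different solver is needed. Put $\eps_0:=\eps/800$.

\begin{lemma}\label{lem:card}
Under Assumption~\ref{ass}, there is an explicit $K\le\exp(\kappa^{O(1)})$, with $K\ge2$, such that some $K$-valued encoder $Z^\circ$ has $\cL(Z^\circ)\le\cL^*+\eps_0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:card}.
\end{IEEEproof}

It remains to compress the encoder's input. Let $\omega(t):=(2+\log K)\sqrt t$, define $s$ by $12(1+\Gamma)\omega(s)=\eps_0$, and set
\[
n:=\Big\lceil\frac{K\log(K/s+1)}{s}\Big\rceil,\qquad R:=\Big\lceil\frac{\log K}{s^2}\Big\rceil .
\]

A \emph{resampler} for $S$ consists of independent anchors $y^1,y^2,\ldots\sim P$ and the arrival times $a_1<a_2<\cdots$ of an independent unit-rate Poisson process. It defines
\begin{equation}\label{eq:pfr}
J(x):=\arg\max_{j}\frac{\rho_S(x_S,y^j_{S^c})}{a_j},\quad
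\pi(x):=\big(x_S,y_{S^c}^{J(x)}\big),
\end{equation}
with ties going to the smallest index. Both depend on $x$ only through $x_S$. We use two facts from~\cite[proof of Theorem~1]{lielgamal}. Over the randomness of the resampler, $\pi(x)\sim P(\cdot|x_S)$. Also, for an independent $X\sim P$,
\begin{equation}\label{eq:index}
\E\log J(X)\le I(X_S;X_{S^c})+2 .
\end{equation}

Define random functions $U_0,\dots,U_R$ of $x$, with $U_0$ constant. At level $t+1$, draw a fresh $S\sim\nu$, then $n$ fresh resamplers for $S$ and $n$ for $S^c$, and put
\begin{equation}\label{eq:stat}
U_{t+1}(x):=\Big(U_t(x),\ \big(J_b(x),U_t(\pi_b(x))\big)_{b=1}^{2n}\Big).
\end{equation}
Thus $U_t(x)$ is a list of $(2n+1)^t-1$ indices. For a fixed realization of $U_t$, let $Z_t$ be the encoder that, on input $x$, samples from the law of $Z^\circ$ given $U_t(X)=U_t(x)$.

\begin{lemma}\label{lem:stat}
For some $t<R$, we have $\E\,\cL(Z_t)\le\cL(Z^\circ)+6\Gamma\omega(s)$, where the expectation is over the construction of $U_t$.
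\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stat}.
\end{IEEEproof}

Let $\tilde U_t$ be defined like $U_t$, with each maximum in \eqref{eq:pfr} restricted to
\[
j\le n':=\big\lceil\exp\big((2n+1)^R(c+2)/s\big)\big\rceil .
\]
\textit{Solver REP} draws $\tilde U_0,\dots,\tilde U_{R-1}$. It lists all encoders of the form $p(z|\tilde U_t(x))$ in which each row of the table $p$ lies in a fixed grid of total variation mesh $s$. It estimates \eqref{eq:ent} within $\eps/4$ for each of them by sampling, and returns the best.

\begin{theorem}\label{thm:rep}
Suppose Assumption~\ref{ass} holds and marginal access is given. With probability at least $0.99$, Solver REP returns an encoder with
\[
\cL(Z)\le\cL^*+\eps .
\]
It makes at most $F:=\exp\exp\exp(\kappa^{O(1)})$ queries, regardless of $V$ and the alphabets, and takes time $O(FV)$. The encoder is described by $O(FV)$ numbers. Applying it takes at most $F$ queries and time $O(FV)$.
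\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rep}.
\end{IEEEproof}

The theorem allows all bipartitions to be penalized, since only their total weight enters the bound. It concerns the Lagrangian. We do not claim to solve the constrained problem for an arbitrary list of positive thresholds.

\section{Lower Bounds}
The costs in Corollary~\ref{cor:wyner} are in part unavoidable.

\begin{proposition}\label{prop:lower}
(a) With evaluation access to $V$ binary views, finding a model within total variation $0.4$ with probability $0.99$ requires $\Omega(V/\log V)$ queries, even if $C=0$.

(b) For $\eps\le1/4$, there is a two-view source with $C\le c$ for which every model within total variation $\eps$ has at least $2\eps\lfloor e^{(c-1)/(4\eps)}\rfloor$ classes.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Part (a) is consistent with Theorem~\ref{thm:rep}, because an encoder need not describe the marginals of the views. There is also evidence that samples alone are not enough. The uniform distribution on strings with even parity on an unknown set of $d$ views has $C\le d\log2$. For fixed $d$, learning it has statistical query complexity $V^{\Omega(d)}$~\cite{blum,cm}.

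\section{Conclusion}
With query access and bounded shared information, both forms of Wyner multi-view learning admit approximate global guarantees. The Variational form needs linearly many queries and parameters, and quadratic time for bounded alphabets. The Lagrangian of the Representation form needs a constant number of queries and linear time. Two questions remain: whether the first solver can run in linear time, and whether the constant in the second can be made singly exponential.

\appendices

\section{Analysis of Solver VAR}

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}
For a product $p$ and $y\sim p$, the chain rule gives
\[
\sum_i\E\,D\big(p_i\,\|\,P(X_i=\cdot\,|y_{<i})\big)=D(p\|P).
\]
Averaging over $p=q_W^*$ gives $\bar I_{\theta^*}\le c$ for \eqref{eq:initA}.

If $P^*=P$, couple $X$ and $W$ by $X\sim q_W^*$. Under \eqref{eq:initE}, the expected divergence is
\begin{multline*}
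\sum_i\big[H(X_i|X_{[V]\setminus i})-H(X_i|W)\big]\\
\le\sum_i\big[H(X_i|X_{<i})-H(X_i|W)\big]=I(X;W)\le c .
\end{multline*}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Let $\eta_\tau:=\eta/(1-\tau)$ for $\tau\le1-\sigma$, and $\eta_\tau:=0$ otherwise. Since $|g_i|\le2B$, we have $|\eta_\tau g_i|\le2B\eta/\sigma\le1/2$. Also $\E_{q_i}g_i=0$, so \eqref{eq:update} defines a distribution. The inequality $-\log(1-a)\le a+a^2$ for $|a|\le1/2$ gives
\begin{equation}\label{eq:taylor}
D(p\|q')-\Delta\le\eta_\tau\sum_i\E_{p_i}g_i+\eta_\tau^2\sum_i\E_{p_i}g_i^2 .
\end{equation}

\emph{The second-order term.} Fix $\tau$, $S$ and $y$. Let $\bar u_i(a)$ be the mean of $\tilde f$ when the $i$th entry is $a$ and the others are drawn from $q$. Let $n_{ia}\sim\mathrm{Bin}(m,q_i(a))$ count the shared points with $i$th entry $a$. Given the $i$th entries of the shared points, $u_i(a)$ averages $1+n_{ia}$ independent terms of mean $\bar u_i(a)$. Hence it is unbiased, and
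\[
q_i(a)\,\mathrm{Var}\,u_i(a)\le B^2q_i(a)\,\E\frac1{1+n_{ia}}\le\frac{B^2}{m+1}.
\]
The functions $\bar u_i(x_i)-\E_q\tilde f$ are the projections of $\tilde f$ onto mutually orthogonal subspaces of $L^2(q)$. Their squared norms therefore sum to at most $B^2$. There are $m$ pairs $(i,a)$, so
\[
\E\sum_i\E_{q_i}g_i^2\le\E\sum_i\E_{q_i}(u_i-\E_q\tilde f)^2\le2B^2 .
\]
Now use $p_i\le2q_i+2(\sqrt{p_i}-\sqrt{q_i})^2$ and $\|\sqrt{p_i}-\sqrt{q_i}\|_2^2\le D(p_i\|q_i)$ to obtain
\[
\E\sum_i\E_{p_i}g_i^2\le4B^2+8B^2\Delta .
\]
Since $\E\eta_\tau^2\le\eta^2/\sigma$, the last term in \eqref{eq:taylor} has expectation at most $8\eta^2B^2(1+\Delta)/\sigma$.

\emph{The first-order term.} Let $q^{(\tau)}$ be the product with marginals $(1-\tau)q_i+\tau p_i$, and fix only $\tau$. If $i\in S$, then $\bar u_i$ is constant. Given $i\notin S$, which has probability $1-\tau$, the entries of $(y_S,x_{S^c})$ other than the $i$th, with $x\sim q$, have the corresponding marginal law of $q^{(\tau)}$. Writing $x^{i\to a}$ for $x$ with its $i$th entry replaced by $a$, we get
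\begin{align*}
\frac{\E\sum_i\E_{p_i}g_i}{1-\tau}
&=\sum_{i,a}\big(p_i(a)-q_i(a)\big)\,\E_{x\sim q^{(\tau)}}f(x^{i\to a})\\
&=\frac{d}{d\tau}\,\E_{q^{(\tau)}}f .
\end{align*}
Integrating over $\tau\in[0,1-\sigma]$, the first term on the right of \eqref{eq:taylor} has expectation $\eta(\E_{q^{(1-\sigma)}}f-\E_qf)$. Convexity in each view gives $D(p\|q^{(1-\sigma)})\le\sigma\Delta$. By Pinsker's inequality, $\E_{q^{(1-\sigma)}}f\le\E_pf+B\sqrt{2\sigma\Delta}$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}
First consider an \emph{ideal} run, in which we draw $W$ and then draw all anchors independently from $q_W^*$. Let $f_t:=\ell_{q^t}-\phi$, so $|f_t|\le B$, and define
\[
\Delta_t:=\E D(q_W^*\|q^t),\qquad G_t:=\E\big[\E_{q^t}f_t-\E_{q_W^*}f_t\big].
\]
Lemma~\ref{lem:init} gives $\Delta_0\le c$. Apply Lemma~\ref{lem:step} conditionally on $W$ and the past. Whenever $\Delta_t\le c$, Jensen's inequality and \eqref{eq:param} give
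\[
\Delta_{t+1}\le\Delta_t-\eta G_t+2\eta\delta .
\]
If $G_t>3\delta$ for all $t<T$, induction would give $\Delta_T<c-T\eta\delta\le0$. Hence $G_t\le3\delta$ for some $t<T$.

On the support of $P$, we have $e^{\ell_q}\le q/P+e^{-B/2}$, so $\E_Pe^{\ell_q}\le1+\delta$. By the Donsker--Varadhan inequality, $\E_p\ell_q\le D(p\|P)+\delta$ for all $p$ and $q$. With $\Psi^*:=\bar I_{\theta^*}-\E_{P^*}\phi$, it follows that
\[
\E\Psi(q^t)=G_t+\E\big[\E_{q_W^*}f_t\big]\le\Psi^*+4\delta .
\]
Since $\Psi+B\ge0$, Markov's inequality shows that $\Psi(q^t)\le\Psi^*+5\delta$ with probability at least $\delta/(\Psi^*+5\delta+B)\ge\delta/(2B)$.

Let $\pi_1$ be the probability of this event in an actual run. The two kinds of run differ only in the law of the anchors. By convexity,
\[
D\Big(\sum_zw_z^*(q_z^*)^{\otimes(T+1)}\Big\|P^{\otimes(T+1)}\Big)\le(T+1)c .
\]
Data processing gives $\frac{\delta}{2B}\log\frac1{\pi_1}-\log2\le(T+1)c$, so $\pi_1\ge\pi_0$. The probability that all runs fail is thus at most $1/(200N)$.

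Finally, $\Psi(q)$ is the mean under $q$ of a function bounded by $B$. By Hoeffding's inequality, $\kappa^{O(1)}$ points per iterate make all estimates $\delta$-accurate, except with probability $1/(200N)$. Choosing the lowest estimate loses at most $2\delta$.

\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}
With probability at least $0.99$, Lemma~\ref{lem:search} holds in every round:
\begin{equation}\label{eq:price}
\hat D(q_n)+\E_{P^*}\phi_n-\E_{q_n}\phi_n\le\bar I_{\theta^*}+7\delta .
\end{equation}
In particular, $\hat D(q_n)\le c+\Lambda+1$. For any distribution $Q$, the negative part of $\log(Q/P)$ has $Q$-mean at most $1$. Since $B/2\ge L$ and $D(P^*\|P)\le c$, Markov's inequality yields
\begin{equation}\label{eq:tail}
\Lambda\,q_n[q_n>MP]\le\delta,\qquad\Lambda\,P^*[P^*>MP]\le\delta .
\end{equation}

\emph{The penalty.} Fix $x$ in the support of $P$, and let $\langle\cdot\rangle$ denote the average over $n$. Put $\alpha:=\Lambda/(M\sqrt N)$. For $u\in[0,\Lambda]$, the update \eqref{eq:outer} satisfies
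\begin{multline*}
(\phi_{n+1}-u)^2\le(\phi_n-u)^2\\
-2\alpha(u-\phi_n)(s_n-r_n)+\alpha^2M^2 .
\end{multline*}
Summing over $n$ gives $\langle(u-\phi_n)(s_n-r_n)\rangle\le\Lambda M/\sqrt N\le\delta$. Let $s^*:=\min\{P^*/P,M\}$. Using in turn that $\psi$ is non-increasing and Lipschitz, that it is convex, and the choice of $s_n$,
\begin{align*}
\psi(P_\theta/P)&\le\psi(\langle r_n\rangle)\le\psi(\langle s_n\rangle)+\Lambda\langle s_n-r_n\rangle_+\\
&\le\langle\psi(s_n)+\phi_n(s_n-r_n)\rangle+\delta\\
&\le\psi(s^*)+\langle\phi_n(s^*-r_n)\rangle+\delta .
\end{align*}
Take expectations under $P$. We have $\E_P[\phi_ns^*]\le\E_{P^*}\phi_n$. By \eqref{eq:tail}, we also have $\E_P\psi(s^*)\le d_\psi(\theta^*)+\delta$ and $\E_P[\phi_nr_n]\ge\E_{q_n}\phi_n-\delta$. Combining these with \eqref{eq:price},
\[
\langle\hat D(q_n)\rangle+d_\psi(\theta)\le\bar I_{\theta^*}+d_\psi(\theta^*)+10\delta .
\]

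\emph{The information.} For every distribution $Q$, $I_\theta\le\langle D(q_n\|Q)\rangle$. Take $Q:=(1-\delta)P+\delta P_\theta$. Then
\[
\log\frac{q_n}{Q}\le\min\Big\{\log\frac{q_n}{P}+2\delta,\ \log\frac N\delta\Big\}\le\ell_{q_n}+2\delta .
\]
So $I_\theta\le\langle\hat D(q_n)\rangle+2\delta$, and the total error is $12\delta=\eps$.

\emph{The cost.} There are $\exp(\kappa^{O(1)})$ initializations, updates and estimates. Each involves $O(m+\kappa^{O(1)})$ points. A point costs one query and $O(NV)$ operations, after $O(m)$ preprocessing for each product distribution.

\section{Analysis of Solver REP}
We use Fano's inequality in the following form. If $K$-valued variables $Z,\tilde Z$ can be coupled, together with a variable $Y$, so that they differ with probability at most $t$, then
\begin{equation}\label{eq:fano}
|H(Z|Y)-H(\tilde Z|Y)|\le\omega(t).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:glue}}\label{app:glue}
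Let $E$ be the indicator of $Z\ne\perp$. Given $(X',Z')$, let $E'=1$ with probability $\min\{1,P(X')/P'(X')\}$, and $E'=0$ otherwise. Both indicators vanish with probability $t$. The law of $(X,Z)$ given $E=1$ equals that of $(X',Z')$ given $E'=1$. Since $Z'\to X'\to E'$ is a Markov chain,
\[
I(X;Z)\le h_2(t)+I(X';Z'|E')\le h_2(t)+I(X';Z').
\]
The event $E=1$ contributes to $I(X_S;X_{S^c}|Z)$ at most
\[
I(X'_S;X'_{S^c}|Z',E')\le I(X'_S;X'_{S^c}|Z')+h_2(t).
\]
For $t>0$, we have $P(x|E=0)\le P(x)/t$. So the event $E=0$ contributes at most
\begin{multline*}
t\,D\big(P(\cdot|E=0)\,\|\,P_{X_S}\otimes P_{X_{S^c}}\big)\\
\le t\log\frac1t+\E\big[(1-E)\log\rho_S(X)\big]\le h_2(t)+c\sqrt t,
\end{multline*}
by Cauchy--Schwarz and \eqref{eq:ass}. Now use $h_2(t)\le2\sqrt t$.

\subsection{Proof of Lemma~\ref{lem:card}}\label{app:card}
A constant encoder has value at most $\Gamma c$. Choose an encoder $W$ with $\cL(W)\le\min\{\cL^*+\eps_0/2,\Gamma c\}$, so that $I(X;W)\le\Gamma c$. Draw independent copies $W_1,\dots,W_{K-1}$ of $W$. Given them, let $Z'$ be uniform on $[K-1]$ and let $X'\sim P(\cdot|W_{Z'})$. Define $t$ as in Lemma~\ref{lem:glue}.

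The soft covering bound~\cite{cuff} states that, for every $a>0$,
\[
\E t\le\Pr\Big[\log\frac{P(X|W)}{P(X)}>a\Big]+\frac12\sqrt{\frac{e^a}{K-1}} .
\]
As in \eqref{eq:tail}, the first term is at most $(\Gamma c+1)/a$. Let $t_0:=(\eps_0/(4+2\Gamma(c+4)))^2$. Choosing $a:=2(\Gamma c+1)/t_0$ and $K:=1+\lceil e^a/t_0^2\rceil$ gives $\E t\le t_0$.

For every draw, $I(X';Z')$ is at most the average of $D(P(\cdot|W_j)\|P)$ over $j$. So its expectation is at most $I(X;W)$. The expectation of $I(X'_S;X'_{S^c}|Z')$ equals $I(X_S;X_{S^c}|W)$. By Lemma~\ref{lem:glue} and Jensen's inequality, the $K$-valued encoder \eqref{eq:glue} has expected value at most
\[
\cL(W)+(2+\Gamma(c+4))\sqrt{t_0}\le\cL^*+\eps_0 .
\]
Some draw does at least as well as the expectation.

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
Write $Z:=Z^\circ$. The randomness in \eqref{eq:stat} is independent of $(X,Z)$. Fix the first $t$ levels, so that $U:=U_t(X)$ is a function of $X$. Fix also the bipartition $(S_1,S_2):=(S,S^c)$ of level $t+1$. Its resamplers $\Xi=(\Xi_1,\dots,\Xi_{2n})$ remain random. Define
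\[
e_t:=H(Z|U)-H\big(Z\,|\,U_{t+1}(X),\Xi\big)\ge0 .
\]

\emph{Step 1: quantizing the posteriors.} For $v=1,2$, let $Q_v$ be the vector $P(Z=\cdot\,|X_{S_v})$ with its entries rounded down to multiples of $s/K$. Then $H(Q_v)\le K\log(K/s+1)\le ns$. Posteriors with the same rounding are within total variation $s$ of each other, and hence of their average. By \eqref{eq:fano},
\begin{equation}\label{eq:quant}
I(X_{S_v};Z)\le I(Q_v;Z)+\omega(s).
\end{equation}

\emph{Step 2: conditioning on copies.} For the $n$ resamplers of $S_1$, let $O_b:=(\Xi_b,J_b(X),U_t(\pi_b(X)))$. Each is a function of $X_{S_1}$ and $\Xi_b$. By the chain rule, some $j\in\{0,\dots,n-1\}$ satisfies
\[
I(Q_1;O_{j+1}|Y_1)\le s,\qquad Y_1:=(O_1,\dots,O_j).
\]
Given $(X_{S_1},Y_1)$, both $X$ and $\pi_{j+1}(X)$ have law $P(\cdot|X_{S_1})$. Moreover, $O_{j+1}$ determines the $S_2$-part of $\pi_{j+1}(X)$ and the value of $U_t$ at that point. This proves the first inequality below, and the symmetric construction of $Y_2$ gives the second:
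\begin{equation}\label{eq:copies}
I(Q_1;X_{S_2},U|Y_1)\le s,\qquad I(Q_2;X_{S_1},U|Y_2)\le s .
\end{equation}

\emph{Step 3: adding the two sides.} The pair $(Y_v,Q_v)$ is a function of $X_{S_v}$ and the resamplers for $S_v$, which are independent of everything else. The chain rule, data processing and \eqref{eq:copies} give
\begin{align*}
I(Q_1;Z|Y_1)&\le s+I(Q_1;Z|U,Y_1,Y_2,Q_2),\\
I(Q_2;Z|Y_2)&\le s+I(Q_2;Z|U,Y_1,Y_2).
\end{align*}
The last terms sum to $I(Q_1,Q_2;Z|U,Y_1,Y_2)$. This is at most $H(Z|U)-H(Z|X)$, because $Z$ depends on the other variables only through $X$. By \eqref{eq:quant} and $I(Q_v;Z)\le I(Y_v;Z)+I(Q_v;Z|Y_v)$,
\begin{multline}\label{eq:key}
I(U;Z)-\sum_{v=1}^2I(Y_v;Z)\\
\le I(X;Z)-\sum_{v=1}^2I(X_{S_v};Z)+2\omega(s)+2s .
\end{multline}

\emph{Step 4: replacing $Z$ by $Z_t$.} The pairs $(U,Z_t)$ and $(U,Z)$ have the same law, so $I(X;Z_t)=I(U;Z)\le I(X;Z)$. The divergence of the law of $(Y_v,U,Z)$ from that of $(Y_v,U,Z_t)$ is $I(Y_v;Z|U)$. This is at most $e_t$, since $(Y_v,U)$ is a function of $(U_{t+1}(X),\Xi)$. Data processing, Pinsker's inequality and \eqref{eq:fano} give
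\[
I(X_{S_v};Z_t)\ge I(Y_v;Z_t)\ge I(Y_v;Z)-\omega(\sqrt{e_t}).
\]
For every encoder,
\begin{multline*}
I(X_S;X_{S^c}|Z)=I(X_S;X_{S^c})+I(X;Z)\\
-I(X_S;Z)-I(X_{S^c};Z).
\end{multline*}
Hence \eqref{eq:key} and $s\le\omega(s)$ imply
\[
I(X_S;X_{S^c}|Z_t)\le I(X_S;X_{S^c}|Z)+4\omega(s)+2\omega(\sqrt{e_t}).
\]
The encoder $Z_t$ does not depend on the bipartition drawn at level $t+1$, whose law is $\nu$. Averaging over it and over the first $t$ levels,
\[
\E\,\cL(Z_t)\le\cL(Z)+4\Gamma\omega(s)+2\Gamma\,\E\,\omega(\sqrt{e_t}).
\]
The sum $\sum_{t<R}\E e_t$ telescopes and is at most $\log K$. So $\E e_t\le s^2$ for some $t<R$. For that $t$, concavity gives $\E\,\omega(\sqrt{e_t})\le\omega(s)$.

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}
Take $t$ from Lemma~\ref{lem:stat}. Each index in $U_t(X)$ is computed at a point obtained from $X$ by resamplers of higher levels. That point has law $P$ and is independent of the bipartition and resampler used for the index. By \eqref{eq:index}, Markov's inequality and a union bound, some index exceeds $n'$ with probability at most
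\[
(2n+1)^R(c+2)/\log n'\le s .
\]
If none does, then $\tilde U_t(X)=U_t(X)$.

Round the rows of the table of $Z_t$ to the grid, choose rows that are undefined arbitrarily, and apply the table to $\tilde U_t$. This gives an encoder $\tilde Z$ in the solver's list. It can be coupled with $Z_t$ so that they differ with probability at most $2s$, on average over the construction. The absolute values of the coefficients in \eqref{eq:ent} sum to at most $4(1+\Gamma)$. By \eqref{eq:fano}, concavity, and Lemmas~\ref{lem:card} and~\ref{lem:stat},
\[
\E\,\cL(\tilde Z)-\cL^*\le\eps_0+6\Gamma\omega(s)+4(1+\Gamma)\omega(2s)\le2\eps_0 .
\]
The excess $\cL(\tilde Z)-\cL^*$ is non-negative. By Markov's inequality, it is at most $400\eps_0=\eps/2$ with probability at least $0.995$.

It remains to compare the candidates. For each of them, $H(Z|X)$ is the mean of a computable function with values in $[0,\log K]$. To estimate $\E_SH(Z|X_S)$, draw $S$ and $x$, average $p(\cdot|\tilde U_t(\cdot))$ over $r$ samples from $P(\cdot|x_S)$, and take the entropy of the average. The expected total variation error of the average is at most $\sqrt{K/r}$, so the bias is at most $\omega(\sqrt{K/r})$. The terms $\E_SH(Z|X_{S^c})$ and $H(Z)$ are estimated in the same way. By Hoeffding's inequality, a number of samples polynomial in $K$, $\kappa$ and the logarithm of the list size makes all estimates of \eqref{eq:ent} accurate within $\eps/4$, with probability at least $0.995$. The selected encoder then has excess at most $\eps$.

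Finally, $\log K$, $1/s$ and $R$ are $\kappa^{O(1)}$, so $(2n+1)^R$ and $\log n'$ are $\exp(\kappa^{O(1)})$. Thus $\tilde U_t$ has $\exp\exp(\kappa^{O(1)})$ possible values, and computing it takes $\exp\exp(\kappa^{O(1)})$ queries. The list has $\exp\exp\exp(\kappa^{O(1)})$ members. The number of views enters only through drawing bipartitions and through storing and splicing points, each at cost $O(V)$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
(a) Let $V>100$ and $b:=10/\sqrt V$. For $v\in\{\pm1\}^V$, let $P_v$ be the product distribution on $\{\pm1\}^V$ with mean $bv$. By the Gilbert--Varshamov bound, there are at least $e^{V/8}$ vectors at pairwise Hamming distance at least $V/4$. Choose $v$ uniformly among them. Any two of these sources have Bhattacharyya coefficient at most $(1-b^2)^{V/8}\le e^{-12.5}$, so their total variation exceeds $0.9$. A successful output therefore identifies $v$.

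A sample reveals at most $D(P_v\|\mathrm{uniform})\le Vb^2=100$ nats about $v$. An evaluation reveals at most $\log(V+1)$ nats, because $P_v(x)$ depends only on the number of agreements between $x$ and $v$. Fano's inequality gives the bound.

(b) Let $k:=\lfloor e^{(c-1)/(4\eps)}\rfloor$. Let $X_1=X_2$ equal $0$ with probability $1-4\eps$, and be uniform on $[k]$ otherwise. Then $C\le H(X_1)\le1+4\eps\log k\le c$. If a model with $N$ classes is within total variation $\eps$, then
\begin{align*}
3\eps&\le\sum_{a\in[k]}\min\Big\{P_\theta(a,a),\frac{4\eps}{k}\Big\}\\
&\le\sum_z\sum_{a\in[k]}\sqrt{\frac{4\eps}{k}\,w_z\,q_{z,1}(a)\,q_{z,2}(a)}\le\sqrt{\frac{4\eps N}{k}},
\end{align*}
where the last step uses Cauchy--Schwarz twice. Hence $N\ge9\eps k/4$.

\end{document}
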